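# Minimax Regret of Additive Bandits with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which an action assigns one of $K$ items to each of $N$ slots. The mean reward is a sum of unknown functions of known, possibly overlapping groups of at most $k$ slots, and one noisy reward is observed per round. We determine how the minimax regret over $T$ rounds depends on the groups. Let $d_i$ be the number of model parameters that involve slot $i$. For fixed $K$ and $k$, and for every family of groups, the minimax regret is $\min\{T,\sqrt T\sum_i\sqrt{d_i}\}$ up to factors polylogarithmic in $N$. When all groups of size $k$ are present, we also determine the dependence on $K$: the rate is $\tilde\Theta(\sqrt{N^{k+1}K^kT})$ once $T$ is polynomially large. This closes a gap of order $\sqrt N$, already for pairwise interactions. Our lower bounds hide a good action in a periodic perturbation of a Gaussian prior. They also give the minimax rate for polynomial bandits on the box, and on the Euclidean ball for degree at least four.

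## 1 Introduction

Many sequential decisions consist of several simultaneous choices that are judged by one outcome. A web page combines a title, an image and other components, and their effects interact (Hill et al., 2017). The same structure appears in the optimization of combinatorial designs (Baptista and Poloczek, 2018). A common model writes the reward as a sum of functions of small groups of variables. Kandasamy et al. (2015) studied disjoint groups, and Rolland et al. (2018) allowed arbitrary overlaps.

To our knowledge, the statistical cost of these overlaps has remained unknown. A model with $d$ parameters is a linear bandit with $K^N$ arms, so general algorithms achieve regret $\tilde O(\sqrt{dNT})$. Standard lower bounds either use disjoint groups or hide a single good interaction. When all pairs of slots interact, both constructions give order $KN\sqrt T$, whereas the upper bound is $\tilde O(KN^{3/2}\sqrt T)$.

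Adaptivity makes this gap difficult to close. A learner can freeze half of the slots, learn the best response of the other half, and alternate. Such procedures avoid estimating most parameters. For low-rank polynomials on the Euclidean ball, related power iterations do save a factor $\sqrt N$ (Huang et al., 2021). A matching lower bound must rule out every saving of this kind.

A second difficulty is that overlaps can be uneven. If a few slots carry most of the interactions, the bound $\sqrt{dNT}$ can be polynomially loose. A general answer therefore needs a finer quantity than $d$. We resolve both difficulties.

### 1.1 Our Contributions

Let $d_i$ count the parameters involving slot $i$, and let $\Gamma=\sum_i\sqrt{d_i}$.

1. We give an algorithm, `Nested-Elim`, with regret $O(\Gamma\sqrt{T\log K})$ for every family of groups. The constant is absolute (Theorem 3.1).
2. For fixed $K$ and $k$, we prove a lower bound that matches up to powers of $\log N$, for every family of groups and every horizon (Theorem 4.1).
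3. For the model with all groups of size $k$, we prove the rate $\tilde\Theta(\sqrt{N^{k+1}K^kT})$ for every $K$ and polynomially large $T$ (Theorem 4.2).
4. We deduce the rate $\tilde\Theta(\sqrt{N^{k+1}T})$ for degree-$k$ polynomials in $N$ variables, on the box for $k\ge2$ and on the ball for $k\ge4$ (Corollary 4.1).

### 1.2 Related Work

Hill et al. (2017) and Baptista and Poloczek (2018) propose posterior sampling methods for pairwise models. Rolland et al. (2018) bound the information gain of overlapping additive kernels, which gives an upper bound for GP-UCB. These works do not determine the minimax regret. Bandits with network interference (Agarwal et al., 2024) have a similar additive form, but reveal a separate reward for each unit.

The general upper bound above follows from Bubeck et al. (2012) or from phased elimination (Lattimore and Szepesvári, 2020, Chapter 22). Lower bounds for products of independent problems appear in Dani et al. (2008) and Cohen et al. (2017). Wagenmaker et al. (2021) give upper bounds in terms of Gaussian widths of near-optimal action sets. Our estimation lemma gives an explicit bound of this type for every subset of actions. The closest nonlinear lower bound is $\Omega(\sqrt{N^kT})$ for polynomials on the ball. Huang et al. (2021) proved it and showed that it is tight, up to logarithms, for their low-rank classes.

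Our hard prior belongs to the family of hidden-direction distributions used in computational lower bounds (Diakonikolas et al., 2017; Bruna et al., 2021). Its analysis adapts two known ideas. Gaussian smoothing erases periodic structure (Micciancio and Regev, 2007), and nearly indistinguishable priors can have different mean absolute values (Lepski et al., 1999; Cai and Low, 2011). We combine them to obtain an information-theoretic bound against adaptive queries.

## 2 Preliminaries

**Notations:** We write $[n]=\{1,\dots,n\}$, $(a)_+=\max\{a,0\}$ and $\ell=\ln(eN)$. The symbols $c_k,C_k$ denote positive constants that depend only on $k$ and may change between occurrences. A tilde hides logarithmic factors, whose exponents may depend on $k$. Standard results that we use are stated in Appendix D.

### 2.1 Additive Bandits

An action, or *slate*, is a point $\mathbf x=(x^1,\dots,x^N)\in[K]^N$, where $K\ge2$. The learner knows a family $\mathcal G$ of subsets of $[N]$, called groups. They cover $[N]$, and each has at most $k$ slots. The mean reward belongs to

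$$\mathcal F=\Big\{\mathbf x\mapsto\sum_{G\in\mathcal G}f_G(\mathbf x^G)\ :\ f_G:[K]^G\to\mathbb R\Big\}.$$

In round $t$, a possibly randomized policy selects $\mathbf x_t$ and observes $y_t=f(\mathbf x_t)+\eta_t$. The noises $\eta_t$ are independent standard Gaussians. We define

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\max f-f(\mathbf x_t)\big),\qquad R^\star(T)=\inf_{\text{policies}}\ \sup_{f\in\mathcal F,\ \|f\|_\infty\le1}\mathbb E\,\mathrm{Reg}(T).$$

Let $\mathcal H$ be the family of all nonempty subsets of groups. The space $\mathcal F$ has a basis consisting of the constant function and the functions

$$\prod_{i\in S}\mathbf 1\{x^i=a_i\},\qquad S\in\mathcal H,\quad (a_i)_{i\in S}\in\{2,\dots,K\}^S. \tag{1}$$

**Definition 2.1.** The *local dimension* $d_i$ is the number of basis functions involving slot $i$. Thus

$$d_i=\sum_{S\in\mathcal H:\,i\in S}(K-1)^{|S|},\qquad\text{and we set}\qquad \Gamma=\sum_{i=1}^N\sqrt{d_i}.$$

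**Remarks on Definition 2.1:** If $K=2$ and the groups are the edges of a graph, then $d_i=1+\deg(i)$. Hence $\Gamma=\Theta(N)$ for trees and $\Gamma=N^{3/2}$ for the complete graph. For a path on $N$ slots together with a clique on $N^{2/3}$ of them, $\Gamma=\Theta(N)$. In this last example, the general linear bandit bound has order $N^{7/6}\sqrt T$.

## 3 `Nested-Elim`

In this section, we present our algorithm. It follows phased elimination, with a design that treats slots of different local dimensions separately.

Order the slots so that $d_1\ge\dots\ge d_N$, and let $J=\lceil\log_2N\rceil$. The *level* of a basis function is the least $j\ge0$ such that it involves only the first $2^j$ slots. Let $s_j\ge1$ count the basis functions of level $j\in\{0,\dots,J\}$. Set

$$w_j=\sqrt{2^j/s_j},\qquad \Lambda=\sum_{j=0}^J\sqrt{2^js_j},\qquad \beta=4\Lambda\sqrt{\ln(eK)}.$$

Given a nonempty set $\mathcal A$ of slates, scan the basis functions in order of level. Keep each function whose restriction to $\mathcal A$ is linearly independent of those already kept, and collect the kept functions in a vector $\boldsymbol\phi(\mathbf x)$.

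A list of slates has Gram matrix $\mathbf V=\sum_t\boldsymbol\phi(\mathbf x_t)\boldsymbol\phi(\mathbf x_t)^\top$. Let $\mathbf V_j$ be its principal block for levels at most $j$, with $\det\mathbf V_{-1}=1$. A *nested design* of size $n$ is a list of $n$ slates from $\mathcal A$, with repetitions allowed, that maximizes

$$\Phi(\mathbf V)=\sum_{j=0}^Jw_j\ln\frac{\det\mathbf V_j}{\det\mathbf V_{j-1}}\qquad\text{subject to }\mathbf V\succ0.$$

> **Algorithm 1: `Nested-Elim`**
>
> 1. **Inputs:** groups $\mathcal G$ and horizon $T$. Set $\mathcal A_0=[K]^N$.
> 2. For $r=0,1,\dots$, repeat Steps 3–5, stopping as soon as $T$ rounds have been played.
> 3. Play a nested design of size $n_r=2^r\lceil8\Lambda^2\rceil$ on $\mathcal A_r$.
> 4. Fit $\hat f_r$ by least squares to this phase's data. Set $\tau_r=\beta(1+\ln(T/n_r))/\sqrt{n_r}$.
> 5. Set $\mathcal A_{r+1}=\{\mathbf x\in\mathcal A_r:\hat f_r(\mathbf x)\ge\max_{\mathcal A_r}\hat f_r-2\tau_r\}$.

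The estimation error in *Step 4* splits into one component per level. The component of level $j$ depends on at most $2^j$ slots, so its union bound involves only $K^{2^j}$ values. The weights in *Step 3* balance this cost against the number of parameters at that level.

Thresholds involving $\ln(T/n_r)$ go back to Audibert and Bubeck (2009), and they avoid a factor $\log T$. The recent preprint *Arm Elimination is Optimal for Linear Bandits* (2026) also removes this factor from phased elimination.

**Theorem 3.1 (Regret of `Nested-Elim`).** There is an absolute constant $C$ such that, for every $\mathcal G,K,T$ and every $f\in\mathcal F$ with $\|f\|_\infty\le1$,

$$\mathbb E\,\mathrm{Reg}(T)\le C\,\Gamma\sqrt{T\ln K}.$$

The proof is in Appendix A.

**Remark:** This guarantee is statistical, and we do not claim polynomial running time. Maximizing a known $f\in\mathcal F$ already includes Max-Cut.

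## 4 Lower Bounds

We derive all our lower bounds from one problem, which we call a *sign bandit*. Let $\mathcal Z$ be a finite set of *controls*. For each $i\in[m]$ and $z\in\mathcal Z$, fix a unit vector $\mathbf u_i(z)\in\mathbb R^D$. An action is a pair $(z,\boldsymbol\sigma)\in\mathcal Z\times\{\pm1\}^m$, with mean reward

$$g_{\boldsymbol\theta}(z,\boldsymbol\sigma)=\varepsilon\sum_{i=1}^m\sigma_i\langle\boldsymbol\theta_i,\mathbf u_i(z)\rangle.$$

With the best signs, control $z$ earns $\varepsilon v(z)$, where $v(z)=\sum_i|\langle\boldsymbol\theta_i,\mathbf u_i(z)\rangle|$.

Under a Gaussian prior, all controls have nearly the same value, provided there are not too many. We select a hidden control $z^\star$ and multiply the prior density by a rapidly oscillating function of each $\langle\boldsymbol\theta_i,\mathbf u_i(z^\star)\rangle$. This raises $v(z^\star)$ because the absolute value has a kink. The change is hard to detect, and proving so requires only the diagonal blocks of the learner's design matrix. The off-diagonal blocks, which an adaptive learner can make large, do not enter the bound.

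**Proposition 4.1.** Let $1\le m\le N$, $\varepsilon>0$ and $\gamma=1/(800+8\ln N)$. Suppose that:

- **(a)** For every fixed sequence $z_1,\dots,z_T$ and a uniform $z^\star\in\mathcal Z$,
$$\mathbb P\Big\{\max_{i\in[m]}\ \varepsilon^2\sum_{t=1}^T\langle\mathbf u_i(z_t),\mathbf u_i(z^\star)\rangle^2>1\Big\}\le\frac1{10}.$$
- **(b)** $\gamma^2m\ge200\ln(10|\mathcal Z|)$.

Then, for every policy, there is a $\boldsymbol\theta$ with $\max_zv(z)\le3m$ such that

$$\mathbb P\big\{\mathrm{Reg}(T)\ge\varepsilon m\gamma T/2-4\sqrt T\big\}\ge1/2.$$

We prove this in Appendix B. To apply it, we show that every family of groups contains a large sign bandit. Many slots supply signs, and a smaller set of slots supplies the control.

**Theorem 4.1 (Arbitrary groups).** For every family of groups of size at most $k$, every $K\ge2$ and every $T\ge1$,

$$R^\star(T)\ge c_k\,\ell^{-(3k+1)/2}\min\big\{T,\ (K-1)^{-k/2}\,\Gamma\sqrt T\big\}.$$

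Since regret never exceeds $2T$, Theorems 3.1 and 4.1 give $R^\star(T)=\tilde\Theta(\min\{T,\Gamma\sqrt T\})$ for fixed $K$ and $k$. The hidden factors do not depend on $T$. The next theorem allows $K$ to grow.

**Theorem 4.2 (All groups of size $k$).** Let $N\ge k\ge2$, and let $\mathcal G$ consist of all $k$-element subsets of $[N]$. For every $K\ge2$ and $T\ge(NK)^{C_k}$,

$$\frac{c_k\sqrt{N^{k+1}K^kT}}{(\ell^2\ln(eK))^{(k+1)/2}}\ \le\ R^\star(T)\ \le\ C_k\sqrt{N^{k+1}K^kT\ln K}.$$

**Corollary 4.1 (Polynomial bandits).** Let the action set be $[-1,1]^N$ with $k\ge2$, or the Euclidean unit ball of $\mathbb R^N$ with $k\ge4$. Consider polynomials of degree at most $k$ that are bounded by one in absolute value on this set. For $N\ge C_k$ and $T\ge N^{C_k}$, the minimax regret is at least $c_k\ell^{-k}\sqrt{N^{k+1}T}$.

These three results are proved in Appendix C.

**Remark:** The corollary matches the standard upper bound $\tilde O(\sqrt{N^{k+1}T})$. That bound comes from running a linear bandit algorithm with $\binom{N+k}{k}$ features on a net of $(NT)^{O(N)}$ points. Thus the saving of $\sqrt N$ for low-rank polynomials does not extend to these classes.

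## 5 Conclusions

We characterized the minimax regret of additive bandits for every pattern of overlaps, up to logarithmic factors, when the group size and the number of items are fixed. Each slot contributes the square root of its local dimension. For the model with all groups of a given size, the result also covers a growing number of items. Our bounds leave open the exact logarithmic factors and the dependence on $K$ for general families of groups.

## A Regret Analysis for `Nested-Elim`

**Proof of Theorem 3.1.** Let $0,\dots,M$ be the phases that are started. The number $M$ is deterministic, and $n_r\le T$ for $r<M$. Define

$$E_r=\max_{\mathcal A_r}|\hat f_r-f|,\qquad f_r^\star=\max_{\mathcal A_r}f.$$

Apply Lemma A.2 conditionally on $\mathcal A_r$ and integrate its tail bound. This gives

$$\mathbb E(E_r-\tau_r)_+\le\frac{\beta}{\sqrt{n_r}}\cdot\frac{n_r}{T}. \tag{2}$$

If a best slate of $\mathcal A_r$ is eliminated, the empirical best slate has true value at least $f_r^\star+2\tau_r-2E_r$. Hence $f_r^\star-f_{r+1}^\star\le2(E_r-\tau_r)_+$. Also, every $\mathbf x\in\mathcal A_{r+1}$ satisfies $f(\mathbf x)\ge f_r^\star-2\tau_r-2E_r$. Together, these inequalities give

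$$\max f-f(\mathbf x)\le4\tau_r+2\sum_{r'\le r}(E_{r'}-\tau_{r'})_+\qquad(\mathbf x\in\mathcal A_{r+1}).$$

Phase $r+1$ lasts at most $2n_r$ rounds. Using (2),

$$\mathbb E\,\mathrm{Reg}(T)\le2\min\{n_0,T\}+\beta\sum_{r<M}\sqrt{n_r}\big(10+8\ln(T/n_r)\big).$$

The first term is at most $2\sqrt{n_0T}\le6\Lambda\sqrt T$. Since $\ln a\le4a^{1/4}$, the sum is at most $42T^{1/4}\sum_{r<M}n_r^{1/4}=O(\sqrt T)$. The regret is therefore $O(\Lambda\sqrt{T\ln K})$.

It remains to bound $\Lambda$. We have $s_0=K\le2d_1$. A function of level $j\ge1$ involves a slot in $(2^{j-1},2^j]$, so $s_j\le2^{j-1}d_{2^{j-1}}$. Since the $d_i$ are nonincreasing,

$$\Lambda\le\sqrt{2d_1}+\sqrt2\sum_{j=1}^J2^{j-1}\sqrt{d_{2^{j-1}}}\le3\sqrt2\,\Gamma.\qquad\blacksquare$$

### A.1 Supporting Lemmas for Theorem 3.1

The definitions give

$$\sum_jw_js_j=\sum_j2^j/w_j=\Lambda,\qquad w_j\ge1/\Lambda,\qquad \sum_js_j\le\Lambda^2. \tag{3}$$

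In particular, nested designs of size $n\ge8\Lambda^2$ exist.

For $\mathbf V\succ0$, let $\mathbf V=\mathbf M\mathbf M^\top$ be its Cholesky factorization. Write $\boldsymbol\psi_j(\mathbf x)$ for the level-$j$ block of $\mathbf M^{-1}\boldsymbol\phi(\mathbf x)$. Because $\mathbf M^{-1}$ is lower triangular, this block depends only on the first $2^j$ slots. Moreover,

$$q_j^{\mathbf V}(\mathbf x):=\boldsymbol\phi_{\le j}(\mathbf x)^\top\mathbf V_j^{-1}\boldsymbol\phi_{\le j}(\mathbf x)=\sum_{j'\le j}\|\boldsymbol\psi_{j'}(\mathbf x)\|^2,$$

where $\boldsymbol\phi_{\le j}$ collects the levels at most $j$. We set $q_{-1}^{\mathbf V}=0$.

**Lemma A.1.** For a nested design of size $n\ge8\Lambda^2$ on $\mathcal A$, every $\mathbf x\in\mathcal A$ satisfies

$$\sum_j2^{j/2}\|\boldsymbol\psi_j(\mathbf x)\|\le\Lambda\sqrt{8/n}.$$

*Proof.* We use an exchange argument in the manner of Fedorov (1972). Append $\mathbf x$ to the list, and let $\mathbf U$ be the new Gram matrix. Summing over its $n+1$ entries $\mathbf y$, taking traces and using (3), we obtain

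$$\sum_{\mathbf y}q_J^{\mathbf U}(\mathbf y)\le\Lambda^2,\qquad \sum_{\mathbf y}\sum_jw_j\big(q_j^{\mathbf U}(\mathbf y)-q_{j-1}^{\mathbf U}(\mathbf y)\big)\le\Lambda.$$

At least $n/2$ entries have $q_J^{\mathbf U}(\mathbf y)\le1/2$. For one of these entries, the inner sum in the second inequality is at most $2\Lambda/n$. Deleting that entry leaves a list of size $n$ with Gram matrix $\mathbf U'\succ0$. By the matrix determinant lemma,

$$\Phi(\mathbf U)-\Phi(\mathbf U')=\sum_jw_j\ln\frac{1-q_{j-1}^{\mathbf U}(\mathbf y)}{1-q_j^{\mathbf U}(\mathbf y)}\le\frac{4\Lambda}{n}.$$

Optimality gives $\Phi(\mathbf V)\ge\Phi(\mathbf U')$. Therefore

$$\sum_jw_j\ln\frac{1+q_j^{\mathbf V}(\mathbf x)}{1+q_{j-1}^{\mathbf V}(\mathbf x)}=\Phi(\mathbf U)-\Phi(\mathbf V)\le\frac{4\Lambda}{n}.$$

Each logarithm is nonnegative and $w_j\ge1/\Lambda$, so $\ln(1+q_J^{\mathbf V}(\mathbf x))\le4\Lambda^2/n\le1/2$. Thus $q_J^{\mathbf V}(\mathbf x)\le1$, and the $j$-th logarithm is at least $\|\boldsymbol\psi_j(\mathbf x)\|^2/2$. It follows that $\sum_jw_j\|\boldsymbol\psi_j(\mathbf x)\|^2\le8\Lambda/n$. Cauchy–Schwarz and (3) finish the proof. $\blacksquare$

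**Lemma A.2.** For the same design and every $\alpha\ge0$, the least squares estimate satisfies

$$\mathbb P\Big\{\max_{\mathcal A}|\hat f-f|>\beta(1+\alpha)/\sqrt n\Big\}\le e^{-\alpha}.$$

*Proof.* On $\mathcal A$, the function $f$ is linear in $\boldsymbol\phi$. Hence

$$\hat f(\mathbf x)-f(\mathbf x)=\sum_j\langle\boldsymbol\psi_j(\mathbf x),\boldsymbol\zeta_j\rangle,\qquad \boldsymbol\zeta=\mathbf M^{-1}\sum_t\boldsymbol\phi(\mathbf x_t)\eta_t\sim\mathcal N(0,\mathbf I).$$

Put $a=\sqrt{2(\ln K+1+\alpha)}$. The vector $\boldsymbol\psi_j(\mathbf x)$ takes at most $K^{2^j}$ values. Thus $|\langle\boldsymbol\psi_j(\mathbf x),\boldsymbol\zeta_j\rangle|\le a2^{j/2}\|\boldsymbol\psi_j(\mathbf x)\|$ for all $j$ and $\mathbf x$, except with probability at most

$$\sum_jK^{2^j}e^{-a^22^j/2}=\sum_je^{-2^j(1+\alpha)}\le e^{-\alpha}.$$

By Lemma A.1, the error is then at most $a\Lambda\sqrt{8/n}\le\beta(1+\alpha)/\sqrt n$. $\blacksquare$

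## B Regret Analysis for Sign Bandits

Set $\mu=\sqrt{2/\pi}$ and $\omega^2=400+4\ln N$, so that $\gamma=1/(2\omega^2)$. Define

$$\lambda(\xi)=\frac{1-\cos(\omega\xi)}{1-e^{-\omega^2/2}}.$$

We have $0\le\lambda\le e$, and $\lambda$ has mean one under the standard Gaussian law.

**Proof of Proposition 4.1.** Fix a policy, and let $H$ be its full history, including its random seed. We compare two laws of $(z^\star,\boldsymbol\theta,H)$.

Under $\mathbb P_0$, the vector $\boldsymbol\theta$ is standard Gaussian and the policy interacts with $g_{\boldsymbol\theta}$. The control $z^\star$ is uniform and independent of $(\boldsymbol\theta,H)$. Define $\mathbb P_1$ by

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{i=1}^m\lambda(\xi_i),\qquad \xi_i=\langle\boldsymbol\theta_i,\mathbf u_i(z^\star)\rangle.$$

This changes only the prior. Given $\boldsymbol\theta$, the history has the same law under both measures.

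*Step 1: Rewards under $\mathbb P_0$.* For fixed $z$, the value $v(z)$ is the $\ell_1$ norm of an $m$-dimensional standard Gaussian vector. Lemma D.2 and a union bound give

$$\mathbb P_0\Big\{\max_zv(z)>(\mu+a)m\Big\}\le|\mathcal Z|e^{-a^2m/2}. \tag{4}$$

For $a=\gamma/4$, this is at most $0.1$ by (b). Let $\mathcal E$ be the event that both of the following hold:

$$\sum_ty_t\le\varepsilon mT(\mu+\gamma/4)+2\sqrt T, \tag{5}$$

$$\max_i\ \varepsilon^2\sum_t\langle\mathbf u_i(z_t),\mathbf u_i(z^\star)\rangle^2\le1. \tag{6}$$

The noise sum exceeds $2\sqrt T$ with probability at most $0.025$. Since $z^\star$ is independent of $H$, assumption (a) applies conditionally on $H$. Hence $\mathbb P_0(\mathcal E)\ge1-0.1-0.025-0.1=0.775$.

*Step 2: Change of measure.* The event $\mathcal E$ is determined by $(z^\star,H)$. Lemma B.1 therefore gives

$$\mathbb P_1(\mathcal E)=\mathbb E_0\Big[\mathbf 1_{\mathcal E}\ \mathbb E_0\Big[\prod_i\lambda(\xi_i)\,\Big|\,z^\star,H\Big]\Big]\ge0.99\cdot0.775>0.76.$$

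*Step 3: Values under $\mathbb P_1$.* The $\xi_i$ are now independent, each with density $\lambda$ relative to the standard Gaussian. By Lemma B.2, $\mathbb E_1|\xi_i|\ge\mu+\gamma$. Also $\mathbb E_1\xi_i^2\le e$. Chebyshev's inequality and (b) give

$$\mathbb P_1\{v(z^\star)<(\mu+3\gamma/4)m\}\le\frac{16e}{\gamma^2m}\le0.1.$$

Since $d\mathbb P_1/d\mathbb P_0\le e^m$, inequality (4) with $a=2$ gives

$$\mathbb P_1\Big\{\max_zv(z)>3m\Big\}\le|\mathcal Z|e^{-m}\le0.1.$$

Finally, $\sum_t\eta_t<-2\sqrt T$ has probability at most $0.025$.

*Step 4: Regret.* With $\mathbb P_1$-probability at least $0.76-0.225>1/2$, the event $\mathcal E$ holds and none of the three events in Step 3 occurs. In that case $\max_zv(z)\le3m$, and (5) gives

$$\mathrm{Reg}(T)\ge\varepsilon Tv(z^\star)-\sum_ty_t+\sum_t\eta_t\ge\varepsilon m\gamma T/2-4\sqrt T.$$

Conditioning on $\boldsymbol\theta$ yields a parameter with the claimed properties. $\blacksquare$

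### B.1 Supporting Lemmas for Proposition 4.1

**Lemma B.1.** Whenever (6) holds, $\mathbb E_0[\prod_i\lambda(\xi_i)\mid z^\star,H]\ge0.99$.

*Proof.* Condition on $(z^\star,H)$ throughout. The policy's choices contribute no factor depending on $\boldsymbol\theta$ to the likelihood. The posterior of $\boldsymbol\theta$ under $\mathbb P_0$ is therefore Gaussian, with precision matrix

$$\mathbf W=\mathbf I+\varepsilon^2\sum_t\mathbf b_t\mathbf b_t^\top,\qquad \mathbf b_t=\big(\sigma_{t,i}\mathbf u_i(z_t)\big)_{i\in[m]}.$$

Its $i$-th diagonal block is $\mathbf W^i=\mathbf I+\varepsilon^2\sum_t\mathbf u_i(z_t)\mathbf u_i(z_t)^\top$.

Now condition also on $\boldsymbol\theta_{-i}=(\boldsymbol\theta_j)_{j\ne i}$. The vector $\boldsymbol\theta_i$ is then Gaussian with covariance $(\mathbf W^i)^{-1}$. Write $\mathbf u=\mathbf u_i(z^\star)$. By Cauchy–Schwarz and (6), the conditional variance of $\xi_i$ is

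$$\mathbf u^\top(\mathbf W^i)^{-1}\mathbf u\ge\frac1{\mathbf u^\top\mathbf W^i\mathbf u}\ge\frac12.$$

A Gaussian $\xi$ with variance at least $1/2$ satisfies $|\mathbb E\cos(\omega\xi)|\le e^{-\omega^2/4}$, whatever its mean. Thus

$$\mathbb E_0[\lambda(\xi_i)\mid z^\star,H,\boldsymbol\theta_{-i}]\ge1-e^{-\omega^2/4}=1-e^{-100}/N.$$

The product $\prod_{j<i}\lambda(\xi_j)$ is nonnegative and is determined by $(z^\star,\boldsymbol\theta_{-i})$. We can therefore apply the tower property for $i=m,m-1,\dots,1$, removing one factor at a time. The expectation of the full product is at least $(1-e^{-100}/N)^m\ge0.99$. $\blacksquare$

**Lemma B.2.** For a standard Gaussian $\xi$, we have $\mathbb E[|\xi|\lambda(\xi)]\ge\mu+\gamma$.

*Proof.* Let $F(a)=ae^{-a^2/2}$ and $I=\int_0^\infty F(a)\cos(\omega a)\,da$. The expectation is at least $\mu(1-I)$. Integrating by parts three times, with $F'(0)=1$, gives

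$$I=-\omega^{-2}+\omega^{-3}\int_0^\infty F'''(a)\sin(\omega a)\,da.$$

Here $F'''(a)=-(a^4-6a^2+3)e^{-a^2/2}$. Since $\mathbb E(\xi^4-6\xi^2+3)^2=24$, we have $\int_0^\infty|F'''|\le\sqrt{12\pi}<6.2$. As $\omega\ge20$, it follows that $-\mu I\ge0.69\mu/\omega^2\ge\gamma$. $\blacksquare$

## C Lower Bounds for Additive and Polynomial Bandits

**Proof of Theorem 4.1.** Fix a surjection $[K]\to\{\pm1\}$, and consider only rewards that depend on each item through its sign. Let

$$h_i=|\{S\in\mathcal H:i\in S\}|,\qquad \Gamma_0=\sum_i\sqrt{h_i}\ \ge\ (K-1)^{-k/2}\,\Gamma.$$

Rewards that depend on one sign form a two-armed bandit, so Lemma D.1 gives

$$R^\star(T)\ge\sqrt T/27. \tag{7}$$

This proves the theorem for $N\le C_k$. We may therefore assume that $N$ is large in terms of $k$.

Apply Lemma C.1 with $A=200/\gamma^2$, obtaining $\mathcal L,\mathcal B$ and $D$. Take $m=|\mathcal L|$ and $\mathcal Z=\{\pm1\}^{\mathcal B}$. For $i\in\mathcal L$, let $S_{i,1},\dots,S_{i,D}$ be the sets in part (ii) of that lemma, and define

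$$\mathbf u_i(z)=D^{-1/2}\Big(\prod_{j\in S_{i,r}}z_j\Big)_{r\in[D]}.$$

The slots in $\mathcal L$ supply $\boldsymbol\sigma$, and those in $\mathcal B$ supply $z$. Every $g_{\boldsymbol\theta}$ belongs to $\mathcal F$, and every policy for the additive bandit induces a policy for this sign bandit.

For large $N$, part (i) gives $m\ge A(|\mathcal B|+3)$. This implies condition (b).

For condition (a), fix $z$. The inner product $\langle\mathbf u_i(z),\mathbf u_i(z^\star)\rangle$ is a polynomial of degree at most $k-1$ in $z^\star$, with second moment $1/D$. Put $q=\ln(10N)$. Lemma D.3 and Minkowski's inequality give

$$\Big\|\sum_t\langle\mathbf u_i(z_t),\mathbf u_i(z^\star)\rangle^2\Big\|_{L^q}\le\frac{T(2q)^{k-1}}{D}.$$

By Markov's inequality, the sum exceeds $e$ times this bound with probability at most $1/(10N)$. A union bound proves (a) for

$$\varepsilon=\min\Big\{\frac1{3m},\ \sqrt{\frac{D}{eT(2q)^{k-1}}}\Big\}.$$

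The parameter supplied by Proposition 4.1 has $\|g_{\boldsymbol\theta}\|_\infty\le3\varepsilon m\le1$. Since regret is nonnegative, $R^\star(T)\ge\varepsilon m\gamma T/4-2\sqrt T$. Combining this with (7) gives

$$R^\star(T)\ge\frac{\varepsilon m\gamma T}{220}\ge\frac{c_k}{\ell}\min\big\{T,\ \ell^{-(k-1)/2}m\sqrt{DT}\big\}.$$

Finally, part (iii) gives $m\sqrt D\ge c_k\ell^{-k}\Gamma_0$. $\blacksquare$

**Proof of Theorem 4.2.** The upper bound follows from Theorem 3.1 and $d_i\le kN^{k-1}K^k$. For the lower bound, set

$$Q=\lfloor K/2\rfloor,\qquad m=\lceil N/2\rceil,\qquad b=\Big\lfloor\frac{\gamma^2N}{800k\ln(eK)}\Big\rfloor,\qquad L=\ell^2\ln(eK).$$

If $b=0$, then $N\le C_kL$, and Lemma D.1 applied to one group with $K^k$ arms proves the claim. Assume $b\ge1$, so that $b\ge c_kN/L$.

*The sign bandit.* Fix a surjection that gives each item a label and a sign $(a,\sigma)\in[Q]\times\{\pm1\}$. The first $m$ slots supply the signs of the sign bandit. From the remaining slots, form $k-1$ disjoint teams of $b$ slots. The items in team $r$ define the unit vector

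$$\mathbf p_r=b^{-1/2}(\sigma_j\mathbf e_{a_j})_{j\in\text{team }r}\in\mathbb R^{bQ},$$

where $\mathbf e_a$ is a standard basis vector of $\mathbb R^Q$.

A control $z$ consists of the labels and signs of all team slots, together with one further label $a\in[Q]$. For every $i\in[m]$, set

$$\mathbf u_i(z)=\mathbf u(z)=\mathbf e_a\otimes\mathbf p_1\otimes\dots\otimes\mathbf p_{k-1}\in\mathbb R^D,\qquad D=Q^kb^{k-1}.$$

For a uniform control, the tensor factors are independent and $\mathbb E[\mathbf u(z^\star)\mathbf u(z^\star)^\top]=\mathbf I/D$. Markov's inequality proves (a) for $\varepsilon=\sqrt{D/(10T)}$. Condition (b) holds because $\ln(10|\mathcal Z|)\le2kb\ln(eK)$.

Condition (b) also implies $m\gamma\ge200$, so $\varepsilon m\gamma T/4\ge4\sqrt T$. Proposition 4.1 therefore forces regret at least

$$\rho:=\varepsilon m\gamma T/4\ \ge\ c_kL^{-k/2}\sqrt{N^{k+1}K^kT} \tag{8}$$

with probability at least $1/2$, for some $\boldsymbol\theta$ with $\max_zv(z)\le3m$.

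*Enforcing a common label.* Let $\pi$ map a slate to an action of the sign bandit by using $a=a_1$, the label of the first slot. Define

$$\bar g_{\boldsymbol\theta}(\mathbf x)=\varepsilon\sum_{i=1}^m\sigma_i\langle\boldsymbol\theta_i,\mathbf e_{a_i}\otimes\mathbf p_1\otimes\dots\otimes\mathbf p_{k-1}\rangle,\qquad P(\mathbf x)=\frac1{2m}\sum_{i=1}^m\mathbf 1\{a_i\ne a_1\}.$$

Expanding the tensor products shows that $\bar g_{\boldsymbol\theta}\in\mathcal F$. Since $k\ge2$, also $P\in\mathcal F$.

Each inner product above is at most $3m$ in absolute value, so $|\bar g_{\boldsymbol\theta}|\le3\varepsilon m^2$. If $P(\mathbf x)=0$, then $\bar g_{\boldsymbol\theta}(\mathbf x)=g_{\boldsymbol\theta}(\pi(\mathbf x))$. Otherwise $P(\mathbf x)\ge1/(2m)$. Hence

$$\big(\bar g_{\boldsymbol\theta}(\mathbf x)-g_{\boldsymbol\theta}(\pi(\mathbf x))\big)^2\le\kappa P(\mathbf x),\qquad \kappa=72\varepsilon^2m^5.$$

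The quantities $\kappa T$ and $\rho/\sqrt T$ do not depend on $T$ and are at most $(NK)^{C_k}$. Also $\rho\ge\sqrt T$. For $T\ge(NK)^{C_k}$ with a sufficiently large exponent, we thus have $\kappa T\le\rho/8$, $\kappa\rho\le1$ and $\|\bar g_{\boldsymbol\theta}-P\|_\infty\le1$. Lemma C.2 gives $R^\star(T)\ge\rho/16$. $\blacksquare$

**Proof of Corollary 4.1.** Use the preceding sign bandit with $K=2$. For $N\ge C_k$, we have $b\ge1$. Each relevant $g_{\boldsymbol\theta}$ is a multilinear polynomial of degree at most $k$ on $\{\pm1\}^N$, bounded by $3\varepsilon m$.

Let $\bar g_{\boldsymbol\theta}$ be the same polynomial on $\mathbb R^N$. Each coefficient is a signed average of values on the cube, so it is at most $3\varepsilon m$ in absolute value. On $[-\sqrt N,\sqrt N]^N$, both $|\bar g_{\boldsymbol\theta}|$ and its Lipschitz constant are therefore at most $\varepsilon N^{C_k}$.

Rescale the ball to radius $\sqrt N$, so that it contains the cube. Let $\pi(\mathbf x)$ be the vector of signs of $\mathbf x$, with zero sent to $+1$. Use the penalties

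$$P_{\rm box}(\mathbf x)=\frac1{2N}\sum_i\big(1-(x^i)^2\big),\qquad P_{\rm ball}(\mathbf x)=\frac1{4N^2}\sum_i\big((x^i)^2-1\big)^2.$$

They have degrees two and four, respectively. On its action set, each penalty lies in $[0,1/2]$, vanishes on $\{\pm1\}^N$, and is at least $\|\mathbf x-\pi(\mathbf x)\|^2/(4N^2)$. For $T\ge N^{C_k}$, the functions $\bar g_{\boldsymbol\theta}-P$ are bounded by one, and Lemma C.2 applies with $\kappa=\varepsilon^2N^{C_k}$. Inequality (8) gives the result. $\blacksquare$

### C.1 Supporting Lemmas for Theorems 4.1 and 4.2

**Lemma C.1.** For every $A\ge1$, there are disjoint sets $\mathcal L,\mathcal B\subseteq[N]$ and an integer $D\ge1$ such that:

- **(i)** $|\mathcal L|\ge A|\mathcal B|+c_kN^{2/(k+1)}$.
- **(ii)** For each $i\in\mathcal L$, there are $D$ distinct sets $S\subseteq\mathcal B$ with $S\cup\{i\}\in\mathcal H$. The empty set is allowed.
- **(iii)** $|\mathcal L|\sqrt D\ge c_kA^{-(k-1)/2}\,\Gamma_0/\ell$.

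*Proof.* Order the slots so that $h_1\ge\dots\ge h_N\ge1$. Choose $n$ maximizing $n\sqrt{h_n}$, and write $h=h_n$. Then

$$h_i\le n^2h/i^2,\qquad \Gamma_0\le\ell\,n\sqrt h,\qquad n\sqrt h\ge N. \tag{9}$$

Let $\mathcal U=[\min\{N,4kn\}]$. The number of members of $\mathcal H$ not contained in $\mathcal U$ is at most

$$\sum_{i>4kn}n^2h/i^2\le nh/(4k).$$

Each has at most $k$ slots. Thus at most $n/2$ slots belong to more than $h/2$ of these sets. Consequently, there is $\mathcal I\subseteq[n]$ with $|\mathcal I|\ge n/2$ such that, for each $i\in\mathcal I$, the family

$$\mathcal K_i=\{S\subseteq\mathcal U\setminus\{i\}:S\cup\{i\}\in\mathcal H\}$$

has at least $h/2$ members. Since $|\mathcal K_i|\le(4kn)^{k-1}$, the last inequality in (9) implies $n\ge c_kN^{2/(k+1)}$.

Put each slot of $\mathcal U$ in $\mathcal B$ independently with probability $p=1/(2^{k+6}kA)$. For $i\in\mathcal I$, let $X_i$ count the members of $\mathcal K_i$ contained in $\mathcal B$. Then

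$$\mathbb EX_i=\sum_{S\in\mathcal K_i}p^{|S|}\ge p^{k-1}h/2.$$

The family $\mathcal K_i$ is closed under taking subsets. For fixed $S\in\mathcal K_i$, the map $S'\mapsto S'\setminus S$ therefore sends $\mathcal K_i$ into itself and is at most $2^{k-1}$-to-one. Hence

$$\mathbb EX_i^2=\sum_{S\in\mathcal K_i}p^{|S|}\sum_{S'\in\mathcal K_i}p^{|S'\setminus S|}\le2^{k-1}(\mathbb EX_i)^2.$$

Lemma D.4 gives $\mathbb P\{X_i\ge\mathbb EX_i/2\}\ge2^{-k-1}$.

Let $\mathcal L=\{i\in\mathcal I\setminus\mathcal B:X_i\ge\mathbb EX_i/2\}$. Since $X_i$ is independent of whether $i\in\mathcal B$,

$$\mathbb E|\mathcal L|\ge n2^{-k-3},\qquad A\,\mathbb E|\mathcal B|\le n2^{-k-4}.$$

Some realization therefore has $|\mathcal L|\ge A|\mathcal B|+n2^{-k-4}$, which proves (i). Taking $D=\lceil p^{k-1}h/4\rceil$ proves (ii), and (9) proves (iii). $\blacksquare$

**Lemma C.2.** Let $\mathcal Q$ be a class of reward functions on a finite set $\mathcal A$, and let $\rho>0$. Suppose that every policy has $\mathbb P\{\mathrm{Reg}(T)\ge\rho\}\ge1/2$ for some $g\in\mathcal Q$.

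Let $\pi:\mathcal X\to\mathcal A$ and $P:\mathcal X\to[0,\infty)$ be such that $\pi$ maps $\{P=0\}$ onto $\mathcal A$. Suppose that each $g\in\mathcal Q$ has an associated $\bar g:\mathcal X\to\mathbb R$ with

$$(\bar g(\mathbf x)-g(\pi(\mathbf x)))^2\le\kappa P(\mathbf x)\qquad\text{for all }\mathbf x.$$

If $\kappa T\le\rho/8$ and $\kappa\rho\le1$, then every policy on $\mathcal X$ has expected regret at least $\rho/16$ on some $\bar g-P$.

*Proof.* Suppose that some policy has expected regret below $\rho/16$ on all these functions. Simulate it on $\mathcal A$ as follows. When it selects $\mathbf x$, play $\pi(\mathbf x)$ and return the observed reward minus $P(\mathbf x)$.

Choose $g$ that is hard for the simulated policy. Put $f=\bar g-P$ and $\Delta(\mathbf x)=\max g-g(\pi(\mathbf x))$. Since $\sup f\ge\max g$,

$$\sup f-f(\mathbf x)\ge\Delta(\mathbf x)+P(\mathbf x)-\sqrt{\kappa P(\mathbf x)}\ge\Delta(\mathbf x)+\frac{P(\mathbf x)}2-\frac\kappa2.$$

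In the actual run on $f$, it follows that

$$\mathbb E\sum_t\Big(\Delta(\mathbf x_t)+\frac{P(\mathbf x_t)}2\Big)\le\frac\rho{16}+\frac{\kappa T}2\le\frac\rho8.$$

Thus $\sum_t\Delta(\mathbf x_t)\ge\rho$ has probability at most $1/8$ in that run. By the chain rule, the Kullback–Leibler divergence of the actual run from the simulated run is

$$\frac12\,\mathbb E\sum_t\big(\bar g(\mathbf x_t)-g(\pi(\mathbf x_t))\big)^2\le\frac{\kappa\rho}8\le\frac18.$$

Pinsker's inequality bounds their total variation distance by $1/4$. The simulated policy therefore has regret at least $\rho$ with probability at most $3/8$, a contradiction. $\blacksquare$

## D Other Useful Results

**Lemma D.1** (Lattimore and Szepesvári, 2020, Theorem 15.2). Consider $M\ge2$ arms with unit-variance Gaussian rewards, and let $T\ge M-1$. Every policy has expected regret at least $\sqrt{(M-1)T}/27$ for some vector of means in $[0,1]^M$.

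**Lemma D.2** (Gaussian concentration; Boucheron et al., 2013, Theorem 5.6). If $\boldsymbol\xi$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then $\mathbb P\{F(\boldsymbol\xi)>\mathbb EF(\boldsymbol\xi)+a\}\le e^{-a^2/(2L^2)}$ for all $a>0$.

**Lemma D.3** (Hypercontractivity; O'Donnell, 2014, Theorem 9.21). If $F$ is a polynomial of degree at most $r$ in independent uniform signs, then $\|F\|_{L^q}\le(q-1)^{r/2}\|F\|_{L^2}$ for all $q\ge2$.

**Lemma D.4** (Paley–Zygmund inequality). If $X\ge0$ and $0<\mathbb EX^2<\infty$, then $\mathbb P\{X\ge\mathbb EX/2\}\ge(\mathbb EX)^2/(4\mathbb EX^2)$.
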